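# The Look-ahead Needed by Deterministic Dispatching Rules in Large Job-shop Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian Relaxation (LR) methods for job shops end with a list scheduling heuristic, which Fang, Luh and Chen improved by changing its priority index. This paper determines what such rules can achieve in the worst case. Consider $m$ machines, unit operations, and one part released every $g$ time units, with each part visiting every machine once. For fixed $g\ge4$, the best flow time that a deterministic rule can guarantee, when it sees the next $\ell$ machines of each route, is $(m2^{m/\ell})^{\Theta(1)}$. A polynomial guarantee is therefore possible exactly when $\ell=\Omega(m/\log m)$. Every deterministic index that ignores future routes can be exponentially late in a shop where zero tardiness is attainable. A second construction, with zero duality gap, makes LR list scheduling exponentially late for all near-optimal multipliers and all tie-breaking rules, provided that identical parts receive identical subproblem solutions.

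## 1. Introduction

Lagrangian Relaxation schedules a job shop by pricing machine time, solving a subproblem for each part, and repairing the result by list scheduling ([1], [2], [3]). Fang, Luh and Chen [1] made two improvements. They solved the dual problem faster, and they broke ties in the list by the SPT/CR (Shortest Processing Time and Critical Ratio) index in place of an incremental cost index. Both indices use the due date and remaining work of a part, and neither uses the machines that it will visit later. This suggests two questions. How good can any such index be, and how much of each route must a rule read to do better?

The closest earlier results concern packet networks, which are essentially job shops with unit operations. For a fixed set of packets, Leighton, Maggs and Rao [4] gave a polynomial lower bound for deterministic "nonpredictive" strategies by choosing routes in response to the strategy. In the model of continual arrivals of [5], Andrews *et al.* [6] proved exponential lower bounds for three particular rules. They also gave an exponential upper bound for the longest-in-system rule and a randomized rule with polynomial delay.

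Andrews and Zhang [7] obtained lower bounds, superpolynomial in the route length, for a class of deterministic distributed rules that includes longest-in-system. Their networks are themselves very large; see also [8]. At the other extreme, a deterministic rule that reads whole routes achieves polynomial delay [9].

This paper gives a lower bound that is exponential in the number of machines and holds for *every* deterministic rule with bounded look-ahead. The rule may be centralized, have unlimited memory and computing power, and leave machines idle. A new rule then matches the order of the exponent at every look-ahead, when utilization is fixed and at most $1/4$. Finally, the lower bound is transferred to LR list scheduling. There it survives exact dual optimization and tie-breaking with full knowledge of the instance, as long as identical parts are treated identically in the subproblems.

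## 2. Problem Formulation

Time is integral, there is one machine of each type, and the horizon is long enough for all the schedules considered. Part $i$ has a desired release time $r_i$, a due date $d_i$ and a completion time $c_i$. Its *flow time* is $c_i-r_i$. The objective is that of [1] with unit weights:

$$J=\sum_i\left(T_i^2+E_i^2\right). \tag{2.1}$$

Here $T_i=\max(c_i-d_i,0)$, and $E_i$ is the amount by which the part begins before $r_i$.

Given multipliers $\lambda_{th}\ge0$, the subproblem of part $i$ minimizes $T_i^2+E_i^2$ plus the sum of $\lambda_{th}$ over the time-machine pairs that the part occupies. With $L_i^*$ denoting this minimum, the dual function is

$$q(\lambda)=\sum_iL_i^*-\sum_{t,h}\lambda_{th}. \tag{2.2}$$

An operation is *ready* when its predecessor is complete or, for a first operation, when $r_i$ is reached. In *list scheduling*, a free machine always begins a ready operation with the smallest subproblem beginning time. These beginning times serve only as priorities.

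A *regular shop* has $m$ machines and parts $i=0,\ldots,I-1$ with $r_i=gi$, where $g$ is a positive integer. Each part has one unit operation on each machine, in an order of its own. The utilization of every machine is thus $1/g$.

A *rule with look-ahead $\ell$*, where $1\le\ell\le m$, decides deterministically at each time which ready operations begin. It knows the entire past and all data other than the routes. Of a part that has completed $j$ operations, it knows the first $j+\ell$ machines. SPT/CR, incremental cost, minimum slack and first-in-first-out all have look-ahead 1.

For a given $g$, let $F(m,\ell)$ be the least bound on flow time that such a rule can guarantee in all regular shops with $m$ machines.

## 3. Solution Methodology

The lower bound is obtained by routing parts so that many of their operations fall on a few machines at a time. The upper bound is obtained by running small, representative samples of a batch ahead of the rest.

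*A. Constructing Hard Routes:* Put

$$\mu=\lfloor m/\ell\rfloor,\qquad \nu=\lfloor\mu/512\rfloor,\qquad k=\Big\lfloor\frac{\nu}{24g}\Big\rfloor=\Big\lfloor\frac{m}{12288\,g\ell}\Big\rfloor,\qquad W=2^k, \tag{3.1}$$

and assume $k\ge1$.

Form the binary tree of dyadic intervals with root $[0,W)$ and leaves $[t,t+1)$. Below each leaf attach a path of $\nu$ further nodes, all carrying that same unit interval. The *branch of $t$* consists of the nodes whose intervals contain $t$. It has more than $\nu$ nodes, and exactly $k$ of them are *long*, meaning that their intervals have length greater than one. A *rooted subtree* is a connected set of nodes containing the root.

**Lemma 1.** The nodes can be labeled with $1,\ldots,\mu$ so that every rooted subtree with $\nu+1$ nodes carries more than $2(\nu+1)/3$ distinct labels.

*Proof.* See Appendix.

Fix such a labeling. Operations $\ell,2\ell,\ldots,\mu\ell$ of each part are its *key operations*, and they use machines $1,\ldots,\mu$. The other operations use machines $\mu+1,\ldots,m$ in increasing order.

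The machine of the first key operation is chosen at time 0. That of each later key operation is chosen when the preceding key operation completes, which is the first moment at which the rule may see it. Each part keeps its own set $V_i$ of marked nodes, initially empty.

**Choice of a machine for part $i$ at time $t$**

*Step 1 (Check).* If $t\ge W$ or $|V_i|=\nu+1$, choose any machine in $\{1,\ldots,\mu\}$ not yet given to this part, and stop.

*Step 2 (Mark).* Add to $V_i$ the highest node $v$ on the branch of $t$ that is not in $V_i$.

*Step 3 (Assign).* If another node of $V_i$ has the label of $v$, go to Step 1. Otherwise call $v$ *fresh*, choose its label as the machine, and stop.

The set $V_i$ remains a rooted subtree. Once Step 1 makes a choice for a part, it makes all later choices for that part, so no machine is repeated. Since the rule is deterministic, it repeats the same run when the resulting routes are fixed in advance.

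**Lemma 2.** At most $6kW/\nu$ parts are complete by time $W$.

*Proof.* See Appendix.

**Theorem 1.** Suppose that $k\ge1$ in (3.1). For every rule with look-ahead $\ell$ there is a regular shop with $I=\lceil2^{k-1}/g\rceil$ parts in which at least half of the parts have flow time greater than $2^{k-1}$.

*Proof.* All parts are released before $W/2$. By Lemma 2, at most $6kW/\nu\le W/(4g)\le I/2$ of them are complete by time $W$. ∎

*Remark:* For bounded $\ell$ and $g\ge2$, the order $m/g$ of the exponent is best possible, by the following argument from [6]. Let every machine serve its waiting part of lowest index, and follow a part whose flow time $f$ is largest. Let $y_j$ be $f$ minus its age after $j$ operations. At that moment at most $y_j/g$ older parts are unfinished, and each delays its next operation by at most one unit. Hence $y_{j+1}+g\ge(1-1/g)(y_j+g)$. Since $y_0=f$ and $y_m=0$, we obtain $f\le g4^{m/g}$.

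*B. A Rule That Uses the Look-ahead:* Let $g\ge4$. Cut each route into $n=\lceil m/\ell\rceil$ *segments* of $\ell$ operations, the last possibly shorter. Put

$$X=3600\,m\ell^2n^2,\qquad N=16^{n+1}X. \tag{3.2}$$

A *block* is a set of $X$ parts, and a *slot* is $3.6X$ time units. For a set $P$ of parts, let $a_{sh}(P)$ be the fraction of its parts whose segment $s$ contains machine $h$.

**Lemma 3.** Suppose that $|P|$ is even and that the first $s$ segments of its parts are known. Then $P$ can be cut into equal halves such that each half $P'$ satisfies

$$|a_{uh}(P')-a_{uh}(P)|\le\sqrt{m/|P|}\qquad\text{for all }u\le s\text{ and all }h.$$

*Proof.* See Appendix.

The following procedure applies to a set $P$ of $2^\kappa X$ parts, each of which has completed exactly $s-1$ segments. If $s\le n$, their segment $s$ is therefore known. All halvings are made as in Lemma 3. The doubling sizes resemble the geometric sublots of lot streaming [10].

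**Run$(P,s)$**

*Step 0 (Finish).* If $s=n+1$, wait for $2^\kappa$ slots and return.

*Step 1 (Sample).* By repeated halving, divide $P$ into sets $P_0,P_1,\ldots,P_\kappa$ with $|P_0|=X$ and $|P_c|=2^{c-1}X$ for $c\ge1$. Halve these further into blocks, which are used only for segment $s$.

*Step 2 (Start).* Use one slot to perform segment $s$ of $P_0$.

*Step 3 (Overlap).* For $c=0,\ldots,\kappa$ in turn, execute Run$(P_c,s+1)$. If $c<\kappa$, perform segment $s$ of $P_{c+1}$ at the same time, at two blocks per slot until none remain.

By induction, a call on $P$ lasts at least $|P|/X$ slots. As $|P_{c+1}|\le2|P_c|$, each set finishes segment $s$ before its own call begins. Up to $n$ calls share the machines in one slot, and the next lemma shows that they fit.

**Lemma 4.** When Run$(P,1)$ is applied to $N$ parts, the segments assigned to any slot can all be performed within that slot. The whole call takes at most $4N$ time units.

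*Proof.* See Appendix.

**Theorem 2.** For $g\ge4$, we have $F(m,\ell)\le2gN=O\left(gm^316^{m/\ell}\right)$.

*Proof.* Group the parts into consecutive batches of $N$, filling the last with fictitious parts. Batch $b=0,1,\ldots$ is released during $[bgN,(b+1)gN)$. Apply Run to it at time $(b+1)gN$. By Lemma 4, it is complete by time $(b+2)gN$. Finally, $\ell n<2m$ gives $X=O(m^3)$. ∎

*C. The Threshold:* Theorems 1 and 2, together with the trivial bound $F\ge m$, determine the worst case up to a constant power.

**Corollary 1.** For fixed $g\ge4$, uniformly over $m\ge2$ and $1\le\ell\le m$,

$$\log F(m,\ell)=\Theta\left(\frac m\ell+\log m\right).$$

In particular, $F(m,\ell)$ is polynomial in $m$ if and only if $\ell=\Omega(m/\log m)$.

To express this through (2.1), let $D=O(gm^3)$ be the bound of Theorem 2 for $\ell=m$, and set $d_i=r_i+D$. Every regular shop then has a schedule with $J=0$. Yet for fixed $g$, every rule with bounded look-ahead has an instance in which half of the parts are late by $2^{\Omega(m)}$.

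## 4. Obtaining Feasible Solutions

Multipliers depend on whole routes, so LR list scheduling might appear to escape Theorem 1. A tie-breaking rule could also read the routes. The next construction removes both advantages. It uses the tendency of identical subproblems to return identical solutions, a known difficulty for LR [11].

**Theorem 3.** Let $g\ge4$, let $m$ be even, and suppose that $k=\lfloor m/(24576g)\rfloor\ge1$. There is a job shop with $m$ machines, processing times $1$ and $m-1$, utilization at most $1/g$, and $d_i=r_i+3m^2$, with the following properties.

(i) The optimal cost and the optimal dual value are both zero.

(ii) Let $\lambda\ge0$ satisfy $q(\lambda)\ge-m^5/4$, and take any optimal subproblem solutions that agree on identical parts. However ties are broken, list scheduling makes at least half of the parts late by more than $(2^{k-1}-3)m^2$.

*Proof.* See Appendix.

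*Remark:* The proof allows each group of identical parts to be solved at a different vector satisfying the condition in (ii), as may happen in a surrogate method [3]. Some restriction on the subproblem solutions is needed, because the optimal schedule itself solves every subproblem at $\lambda=0$.

## 5. Conclusions

In regular shops of fixed utilization at most $1/4$, the best deterministic flow time guarantee with look-ahead $\ell$ is $(m2^{m/\ell})^{\Theta(1)}$. Replacing one priority index by another cannot give a polynomial guarantee unless the new index reads $\Omega(m/\log m)$ operations ahead. For LR list scheduling that treats identical parts identically, neither an exact dual solution nor a better tie-breaker removes the exponential worst case.

These results are asymptotic, and their constants say nothing about shops of the sizes tested in [1]. Theorem 1 also depends on determinism, as the randomized rule of [6] shows.

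## Appendix

**Proof of Lemma 1.** Put $z=\nu+1$, and label the nodes independently and uniformly. Every node has at most two children. The number of rooted subtrees with $z$ nodes is therefore at most the $z$th Catalan number, which is less than $4^z$.

Expose the labels of one such subtree in a fixed order. Given the earlier labels, each label is a repeat with probability at most $\nu/\mu\le1/512$. If there are at most $2z/3$ distinct labels, then at least $z/3$ positions are repeats. This has probability at most $2^z512^{-z/3}=4^{-z}$. By the union bound, some labeling works for all the subtrees. ∎

**Proof of Lemma 2.** Call an operation *counted* if it begins at a time $t<W$ on a machine that labels a long node of the branch of $t$. At most $k$ counted operations begin at any time, so there are at most $kW$ in all.

Suppose that part $i$ is complete by time $W$. All its $\mu\ge\nu+1$ choices were made before time $W$, and each marks a node unless $V_i$ is already full. Hence $|V_i|=z=\nu+1$.

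There is one fresh node for each distinct label in $V_i$, so Lemma 1 gives at least $(2z+1)/3$ fresh nodes. A tree with $z$ nodes and at most two children per node has at most $(z+1)/2$ leaves. Thus at least

$$\frac{2z+1}{3}-\frac{z+1}{2}=\frac\nu6$$

fresh nodes have a child in $V_i$.

Let $v$ be such a node, marked at time $t$, and let $o$ be the operation that received its label. That choice stopped at $v$. The child was therefore marked during a later choice, at a time $t'$ no earlier than the completion of $o$. Both $t$ and $t'$ lie in the interval of $v$, and $o$ begins in $[t,t')$. Hence $v$ is long and $o$ is counted.

Every completed part thus has at least $\nu/6$ counted operations, and the lemma follows. ∎

**Proof of Lemma 3.** This is the standard random halving argument. Pair the parts, and put one member of each pair in $P'$, independently and uniformly. Represent each part by the 0-1 vector, indexed by pairs $(u,h)$ with $u\le s$, that records which machines lie in which segments. Each vector has at most $m$ ones.

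The sum of these vectors over $P'$ differs from half their sum over $P$ by a vector of expected squared length at most $(|P|/2)(2m)/4$. For some choice, every coordinate of the difference is therefore at most $\sqrt{m|P|}/2$ in absolute value. Dividing by $|P|/2$ gives the bound for $P'$. The other half has the opposite difference. ∎

**Proof of Lemma 4.** *(i) Machine loads.* Along any sequence of halvings that ends in a set of at least $X$ parts, a fraction that is balanced at each halving changes by at most

$$\sum_{j\ge1}\sqrt{\frac{m}{2^jX}}\le3\sqrt{\frac mX}\le\frac1{20n}.$$

In a given slot, the calls in progress with $s\le n$ act on nested sets $P^1\supseteq\cdots\supseteq P^e$, where $e\le n$. The call on $P^s$ performs segment $s$ of at most two blocks, and different calls process disjoint sets of parts.

Each such block $Z$, and also $P^e$, arises from $P^s$ by halvings that balance segment $s$. Hence

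$$a_{sh}(Z)\le a_{sh}(P^e)+\frac1{10n}.$$

Every part visits $h$ only once, so $\sum_{s\le e}a_{sh}(P^e)\le1$. The slot therefore contains at most $2.2X$ operations on each machine. It contains at most $2Xm$ operations in total, because the segment lengths sum to $m$.

*(ii) Scheduling a slot.* We use random delays as in [4]. Divide the slot into $3\ell$ frames of integer length $1.2X/\ell$. Give each part an independent uniform delay $\delta\in\{0,\ldots,2\ell-1\}$, and place the $j$th operation of its segment in frame $\delta+j$.

The load of a machine in a frame is a sum of independent indicators, with mean at most $1.1X/\ell$ and variance at most its mean. The sum of all these variances is at most $2Xm$. For some choice of delays, every load is therefore at most

$$1.1X/\ell+\sqrt{2Xm}\le1.2X/\ell,$$

since $X\ge200m\ell^2$. A part has at most one operation in a frame, so each machine can perform its operations for that frame in any order. Suitable delays and halvings depend only on known segments, and can be found deterministically by exhaustive search.

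*(iii) Duration.* The total number of slots is $16^{n+1}$, from Step 0, plus the number of calls with $s\le n$, from Step 2.

Give a call on $2^\kappa X$ parts the weight $2^{\kappa/2}\ge1$. The calls that it makes directly have total weight

$$1+\sum_{c=1}^{\kappa}2^{(c-1)/2}\le3\cdot2^{\kappa/2}.$$

There are thus at most $3^{s-1}4^{n+1}$ calls at level $s$. Summing over $s\le n$ gives at most $3^n4^{n+1}/2\le16^{n+1}/9$ calls. The duration is at most $(10/9)16^{n+1}\cdot3.6X=4N$. ∎

**Proof of Theorem 3.** Apply Theorem 1, with $m/2$ machines and $\ell=1$, to the rule under which every machine serves its waiting part of lowest index. Call the resulting shop and schedule the *base shop* and *base schedule*.

Put $\Delta=m^2$. Replace each machine $h$ by two machines $h$ and $h'$. Replace part $i$ by a *lot* of $m$ identical parts, with release time $r_i=gi\Delta$ and due date $r_i+3\Delta$. Replace each operation on $h$ by three successive operations:

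- one of length $m-1$ on $h$;
- one of length $1$ on $h$;
- one of length $m-1$ on $h'$.

A lot needs at most $\Delta$ time units on each machine. A single part needs $(m/2)(2m-1)<\Delta$ time units in total.

*(i)* Begin part $x=0,\ldots,m-1$ of lot $i$ at time $r_i+xm$, and never let it wait. The parts of a lot do not conflict, and the lot finishes by $r_i+2\Delta$. This schedule has cost $0=q(0)$, so weak duality gives (i).

*(ii)* Let $\Lambda$ be the sum of all multipliers, and let $\Lambda_i$ be their sum over times in $[r_i,r_i+3\Delta)$. These windows are disjoint.

Begin a part of lot $i$ at a uniformly random integer time in $[r_i,r_i+2\Delta)$, and never let it wait. It incurs no penalty and stays inside its window. It occupies any given time-machine pair with probability at most $m/(2\Delta)=1/(2m)$. Its optimal subproblem cost is therefore at most $\Lambda_i/(2m)$. Summing in (2.2) gives $q(\lambda)\le-\Lambda/2$.

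The hypothesis now yields $\Lambda\le m^5/2$, so every optimal subproblem cost is at most $\Delta^2/4$. No subproblem solution is early or late by more than $\Delta/2$. All beginning times of lot $i$ thus lie in $[r_i-\Delta/2,\ r_i+7\Delta/2)$, and these intervals are disjoint because $g\ge4$.

It follows that the list is ordered first by lot and then by operation number. Ties occur only between corresponding operations of identical parts. The list schedule is consequently unique up to interchanging such parts, and it suffices to exhibit one schedule that obeys the list.

Whenever the base schedule processes part $i$ on $h$ during $[t,t+1)$, begin the three corresponding operations of part $x$ of lot $i$ at the times

$$t\Delta+x(m-1),\qquad (t+1)\Delta-m+x,\qquad (t+1)\Delta+(x-1)(m-1).$$

The part leaves $h'$ at time $(t+1)\Delta+x(m-1)$. Release times and precedence constraints are therefore met.

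Machine $h'$ works without pause from the arrival of the lot's first part. It finishes the lot in $m(m-1)<\Delta$ time units, before another lot can arrive, so it obeys the list.

During $[t\Delta,(t+1)\Delta)$, the lots with ready operations at $h$ are exactly those whose base parts are queued at $h$ at time $t$. If there are any, machine $h$ spends the whole period on the one of lowest index. It performs that lot's $m$ operations of length $m-1$ and then its $m$ unit operations, as the list requires.

This is therefore the list schedule. Every part of lot $i$ has flow time at least $\Delta$ times that of base part $i$. By Theorem 1, at least half of the parts have flow time greater than $2^{k-1}\Delta$. Subtracting the allowance $3\Delta$ proves (ii). ∎

## References

[1] L. Fang, P. B. Luh and H. Chen, "Improving the Lagrangian Relaxation Approach for Large Job-shop Scheduling," University of Connecticut.

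[2] D. J. Hoitomt, P. B. Luh and K. R. Pattipati, "A Practical Approach to Job-Shop Scheduling Problems," *IEEE Trans. Robotics & Automation*, Vol. 9, 1993, pp. 1-13.

[3] X. Zhao, P. B. Luh and J. Wang, "Surrogate Gradient Algorithm for Lagrangian Relaxation," *J. Optimization Theory and Applications*, Vol. 100, 1999, pp. 699-712.

[4] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps," *Combinatorica*, Vol. 14, 1994, pp. 167-186.

[5] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. P. Williamson, "Adversarial Queuing Theory," *J. ACM*, Vol. 48, 2001, pp. 13-38.

[6] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg, "Universal-Stability Results and Performance Bounds for Greedy Contention-Resolution Protocols," *J. ACM*, Vol. 48, 2001, pp. 39-69.

[7] M. Andrews and L. Zhang, "The Effects of Temporary Sessions on Network Performance," *SIAM J. Computing*, Vol. 33, 2004, pp. 659-673.

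[8] M. Adler and A. Rosén, "Tight Bounds for the Performance of Longest In System on DAGs," *J. Algorithms*, Vol. 55, 2005, pp. 101-112.

[9] M. Andrews, A. Fernández, A. Goel and L. Zhang, "Source Routing and Scheduling in Packet Networks," *J. ACM*, Vol. 52, 2005, pp. 582-601; arXiv:cs/0203030.

[10] C. N. Potts and K. R. Baker, "Flow Shop Scheduling with Lot Streaming," *Operations Research Letters*, Vol. 8, 1989, pp. 297-303.

[11] Q. Zhai, X. Guan and J. Cui, "Unit Commitment with Identical Units: Successive Subproblem Solving Method Based on Lagrangian Relaxation," *IEEE Trans. Power Systems*, Vol. 17, 2002, pp. 1250-1257.
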